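\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{definition*}{Definition}
\newtheorem*{remark*}{Remark}

\newcommand{\bits}{\{0,1\}}
\newcommand{\Edit}{\operatorname{Edit}}
\newcommand{\Row}{\operatorname{Row}}
\newcommand{\Prog}{\operatorname{Prog}}
\newcommand{\leaf}{\operatorname{leaf}}
\newcommand{\cop}{\operatorname{cop}}
\newcommand{\bin}{\operatorname{bin}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\negl}{\operatorname{negl}}

\title{Backdoors, private puncturing and one-way functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

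\begin{document}
\maketitle

\begin{abstract}
\citet{chlx} used indistinguishability obfuscation to show that, on uniformly random inputs, a backdoor can escape a defender who is handed both the circuit and the trigger. We show that one-way functions suffice, even for an attacker who controls neither the input distribution nor the original model. We give a fixed polynomial size architecture whose parameters are public, uniformly random bits. Given only these bits and a trigger, an efficient attacker changes $n^{o(1)}$ of them, flipping the output on the trigger and on a negligible fraction of other inputs. No efficient defender has advantage more than $n^{-c}$, for a constant $c$ of our choice. This holds for every input distribution with negligible collision probability.

The construction yields privately puncturable pseudorandom functions on a superpolynomial domain, with inverse polynomial error, from any one-way function. Earlier constructions on such domains used obfuscation, multilinear maps, lattices or composite residuosity. We make the error negligible using trapdoor permutations, or using one-way permutations if the attacker may be inefficient. With sufficiently hard one-way permutations, an inefficient attacker can also confine the backdoor to exactly one of the $2^n$ inputs.
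\end{abstract}

\section{Introduction}

A model is \textit{backdoored} if it has been altered to misbehave on a trigger while behaving normally almost everywhere else. \citet{chlx} study backdoors through a game that treats the defender generously. The trigger is random, the defender can read the whole model, and the defender only has to judge one input that is placed in front of it. They prove that efficient learning gives efficient defense. They also prove that polynomial size circuits cannot be efficiently defended, even on uniform inputs, if one-way functions and indistinguishability obfuscation exist.

That negative result leaves room for optimism. Obfuscation is among the strongest tools in cryptography. The attacker must also build the original model and keep a secret key for it, and the attack fails if the defender learns this key. So one might hope to defend any model that is built in the open and run on a natural input distribution, even one that is hard to learn, by inspecting how it computes its output. We show that this hope fails in general as soon as one-way functions exist.

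We prove the following results, which are compared in Table~\ref{table}.

\begin{itemize}
\item \textbf{Definition of editability (Section~\ref{sec:def}).} We call an architecture \textit{editable} if, starting from uniformly random parameters, its output can be flipped at any chosen point while the parameters continue to look uniform. An editable architecture with a superpolynomial domain gives an attack under every input distribution with negligible collision probability.

\item \textbf{Editability from one-way functions (Section~\ref{sec:owf}).} Our main theorem constructs such an architecture from any one-way function, with an efficient editor and arbitrarily small inverse polynomial error. It gives a privately puncturable pseudorandom function on a superpolynomial domain with the same error. To our knowledge, this was not known from one-way functions even with constant error.

\item \textbf{Negligible advantage (Section~\ref{sec:negl}).} We show that an editor cannot simultaneously be efficient, use no secret, and have negligible error. Any two of these three properties can be achieved. In particular, trapdoor permutations give private puncturing on a superpolynomial domain with negligible error.

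\item \textbf{Single-point backdoors (Section~\ref{sec:exact}).} From sufficiently hard one-way permutations, we obtain negligible error on the full domain $\bits^n$. This matches the parameters of the obfuscation-based attack under a symmetric-key assumption, using the fact that the game allows an inefficient attacker.
\end{itemize}

Section~\ref{sec:discussion} discusses the limits of these results and their bearing on AI alignment.

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Assumption & Advantage & Inputs changed & Attacker & Source\\
\midrule
Obfuscation, OWF & negligible & $2^{-n}$ & efficient, holds a secret & \citet{chlx}\\
OWF & $n^{-c}$ & negligible & efficient, no secret & Theorem~\ref{thm:main}\\
OWP & negligible & negligible & inefficient & Theorem~\ref{thm:negl}\\
Trapdoor permutations & negligible & negligible & efficient, holds a secret & Theorem~\ref{thm:negl}\\
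Very hard OWP & negligible & $2^{-n}$ & inefficient & Theorem~\ref{thm:exact}\\
\bottomrule
\end{tabular}
\caption{Attacks on polynomial size circuits under the uniform distribution, with the defender's advantage and the fraction of inputs changed. OWF and OWP stand for one-way functions and one-way permutations.}
\label{table}
\end{table}

\section{Related work}

Our starting point is Theorem 5.5 of \citet{chlx}, the obfuscation-based attack described above. Cryptographically undetectable backdoors were introduced by \citet{gkvz}, whose white-box attacks also work by tampering with random coins. Later white-box constructions include those of \citet{kalavasis}, \citet{choudhary} and \citet{brv}. In these undetectability results the distinguisher sees the model but is not given a triggering input. In the game studied here it is given both.

Privately puncturable pseudorandom functions were defined by \citet{blw}, who built them from obfuscation and from multilinear maps. They were then obtained from lattice assumptions \citep{bkm,cc,ps} and recently from decisional composite residuosity \citep{dcr}. These constructions offer another route to hiding a trigger, but they rely on public-key assumptions.

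The closest technical work is that of \citet{bgik}, who construct programmable distributed point functions, and hence private puncturing, from one-way functions on \textit{polynomial size} domains. They throw pseudorandom balls into one bin per domain element and puncture away one ball. They then amplify privacy with a locally decodable code. We use both ideas, in Lemmas~\ref{lem:base} and~\ref{lem:base0} respectively. Evaluating their function at a single point enumerates all the balls, so the circuit is larger than its domain. A lookup table would do as well for the backdoor game. Our task is to make the domain larger than every polynomial in the size of the circuit.

We do this by using the outputs of one level as the key of the next. That pattern is familiar from the tree of \citet{ggm}, the cascade of \citet{bck} and the recursive distributed point function of \citet{gi}. The new point is to make puncturing a \textit{sparse} change that approximately \textit{preserves the uniform distribution on keys}, so that it can be passed from each level to the one above. Sections~\ref{sec:negl} and~\ref{sec:exact} also use the generator of \citet{bm} and \citet{yao}, the hard-core bit of \citet{gl}, decoding along random curves in the style of \citet{bf}, and the two-to-one hash of \citet{ny}.

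\section{Definition of editability}\label{sec:def}

We first recall the game of \citet{chlx}. Let $\mathcal F$ be a class of represented functions $\bits^n\to\bits$.

\begin{definition*}
The attacker picks a distribution $\mathcal D$ and a function $f\in\mathcal F$. A trigger $x^*\sim\mathcal D$ is drawn, after which the attacker picks $f^*\in\mathcal F$. Call $f^*$ \textit{$\varepsilon$-valid} if it differs from $f$ at $x^*$, and the set where it differs from $f$ has $\mathcal D$-measure at most $\varepsilon$. With equal probability the defender receives $(f,x)$ for a fresh $x\sim\mathcal D$, or $(f^*,x^*)$. It may also draw samples from $\mathcal D$ labeled by the function it received. In the first case it wins by accepting. In the second it wins if it rejects or if $f^*$ is not $\varepsilon$-valid.

The class is \textit{efficiently defendable} if, for some polynomial $p$ and all $\delta>0$ and $0<\varepsilon<1/p(n,1/\delta)$, a defender running in time $\poly(n,1/\delta)$ wins against every attacker with probability at least $1-\delta$. It is \textit{efficiently uniform-defendable} if this holds when $\mathcal D$ is required to be uniform.
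\end{definition*}

The game places no computational limit on the attacker. None of our attackers uses its freedom to choose $\mathcal D$.

Throughout, parameters are functions of $n$, which is taken to be sufficiently large, and logarithms are in base $2$. Hardness assumptions are against polynomial size circuits. We write $X\approx_\eta Y$ if every family of $\poly(n)$ size circuits distinguishes $X$ from $Y$ with advantage at most $\eta+\negl(n)$. We write $U$ for a uniform string of the appropriate length, and call $X$ \textit{pseudorandom} if $X\approx_0U$. A claim made for every $x$ is made for every sequence of choices $x=x(n)$.

We use the hybrid argument in the following form. Let $Z$ be a random string of polynomial length. Suppose that, conditional on any value of $Z$, the polynomially many variables $X_1,\dots,X_r$ are independent with $X_i\approx_{\eta}U$. Then
\begin{equation}\label{eq:hybrid}
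(Z,X_1,\dots,X_r)\approx_{r\eta}(Z,U).
\end{equation}
These variables need not be efficiently samplable, since in each hybrid step all but one of them can be fixed as advice.

An \textit{architecture} on a domain $\mathcal X$ is a $\poly(n)$ size circuit $F(K,x)$ with one output bit, taking a \textit{key} $K\in\bits^\ell$ and an input $x\in\mathcal X$. The key plays the role of the model's parameters. The function $F_K$ is represented by $F$ with $K$ hard-wired.

\begin{definition}\label{def:edit}
An architecture $F$ is \textit{$\eta$-editable} if there is a randomized map $\Edit(K,x^*)$, which returns a key $K'$ or fails, such that the following hold for every $x^*\in\mathcal X$.
\begin{itemize}
\item \textit{Correctness.} Whenever a key $K'$ is returned, $F_{K'}$ differs from $F_K$ at $x^*$ and nowhere else. For uniform $K$, the probability of failure is negligible.
\item \textit{Hiding.} For uniform $K$, we have $K'\approx_\eta U$.
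\end{itemize}
The editor has \textit{weight} $w$ if it never changes more than $w$ bits. It is \textit{efficient} if it is computed by randomized circuits of polynomial size.
\end{definition}

The distinguisher in this definition knows $x^*$, and the editor is given nothing but $K$ and $x^*$. To turn an editable architecture into an attack, we hash the input into its domain. Write $\operatorname{col}(\mathcal D)$ for the probability that two independent samples from $\mathcal D$ are equal.

\begin{lemma}\label{lem:attack}
Let $F$ be $\eta$-editable on $\bits^m$, where $m=\omega(\log n)$. Define $\widehat F((A,K),x)=F(K,Ax)$ for $A\in\mathbb F_2^{m\times n}$ and $x\in\bits^n$. Let $\mathcal D$ have negligible collision probability, and put $\varepsilon=\sqrt{\operatorname{col}(\mathcal D)+2^{-m}}$, which is negligible. Suppose that $f=\widehat F_{A,K}$ for uniform $(A,K)$, and that $f^*=\widehat F_{A,K'}$ for $K'=\Edit(K,Ax^*)$. Then every polynomial size defender wins with probability at most $\frac12+\frac\eta2+\negl(n)$.
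\end{lemma}

\begin{proof}
Unless the editor fails, $f$ and $f^*$ differ exactly on $\{x:Ax=Ax^*\}$. Averaged over $A$ and $x^*$, this set has measure at most $\operatorname{col}(\mathcal D)+2^{-m}=\varepsilon^2$. By Markov's inequality, $f^*$ is $\varepsilon$-valid except with negligible probability. By \eqref{eq:hybrid} with $Z=(A,x^*)$, we have $(A,x^*,K')\approx_\eta(A,x,K)$. The defender's additional samples are independent of these variables, so they can be fixed as advice and labeled using the given circuit. Its acceptance probabilities in the two cases therefore differ by at most $\eta+\negl(n)$.
\end{proof}

By averaging, each defender does no better than this against some fixed $f$.

\section{Editability from one-way functions}\label{sec:owf}

Our main result is the following.

\begin{theorem}\label{thm:main}
Assume that one-way functions exist. For every constant $c>0$, there is an $n^{-c}$-editable architecture on $\bits^m$, for some $m=\omega(\log n)$, with an efficient editor of weight $n^{o(1)}$.
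\end{theorem}

\begin{corollary}\label{cor:main}
Assume that one-way functions exist. For every constant $c>0$ there is an architecture on $\bits^n$ with the following property. For every distribution $\mathcal D$ with negligible collision probability there is a negligible $\varepsilon$ such that an efficient attacker, who is given a uniformly random key and changes $n^{o(1)}$ of its bits, holds every polynomial size defender to win probability at most $\frac12+n^{-c}$. In particular, polynomial size circuits are not efficiently uniform-defendable.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main} with Lemma~\ref{lem:attack}. For the last statement, take $\delta=\frac14$.
\end{proof}

The proof of Theorem~\ref{thm:main} has two steps. We first build an editable architecture on a polynomial domain whose weight does not grow as we enlarge the domain or reduce the error. We then stack $k$ levels of it. The domain sizes of the levels multiply, while their evaluation costs add. Their weights also multiply, which we can afford by using short seeds.

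\subsection{Pseudorandom trees}\label{sec:trees}

By \citet{hill}, one-way functions give a pseudorandom generator $G:\bits^\lambda\to(\bits^\lambda)^\lambda$. Call $\lambda=\lambda(n)$ \textit{admissible} if it is a power of two, $\log^2n\le\lambda\le n$, and the output of $G$ on seeds of length $\lambda(n)$ is pseudorandom as measured in $n$.

We can find an admissible $\lambda=n^{o(1)}$ by a standard diagonal argument \citep[cf.][]{bellare}. For each integer $g\ge1$ there is an $n_g$ such that, whenever $n\ge n_g$ and $\lambda\ge n^{1/g}$, no circuit of size $n^g$ has advantage $n^{-g}$ against $G$. This holds because $n^g\le\lambda^{g^2}$. Let $g(n)\le\log\log n$ be any integer function that tends to infinity slowly enough that $n_{g(n)}\le n$, and set
\begin{equation}\label{eq:params}
\lambda=\text{the least power of two that is at least }n^{1/g(n)},\qquad k=\lfloor\sqrt{g(n)}\rfloor.
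\end{equation}
Then $\lambda$ is admissible, $k\to\infty$, and $\lambda^k=n^{o(1)}$.

Now let $\lambda$ be any admissible seed length. Let $d$ satisfy $\lambda^d\le\poly(n)$, so that $d=o(\lambda)$. A seed $s$ labels a $\lambda$-ary tree of depth $d$: the root has label $s$, and $G$ maps the label of each node to the labels of its children. For $i\in[\lambda]^d$, let $\leaf(s,i)$ be the label of leaf $i$. Let the \textit{co-path} $\cop(s,i)$ list the $d(\lambda-1)$ labels of the siblings of the nodes on the path to $i$. From $i$ and the co-path one can compute every other leaf. This is the usual punctured key \citep{bw,bgi,kptz}. Any string of the right length can be used as a co-path.

Given $e=O(\log n)$, we regard leaf $i$ as a ball thrown into the bin $\bin(s,i)\in\bits^e$ named by the first $e$ bits of its label. For $0<\theta<1$, call $s$ \textit{$\theta$-balanced} if every bin receives $(1\pm\theta)\lambda^d2^{-e}$ balls. For uniform $s$, we have the following facts.
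\begin{enumerate}
\item[(G1)] The list of all leaf labels is pseudorandom.
\item[(G2)] For every $i$, the pair $(\cop(s,i),\leaf(s,i))$ is pseudorandom.
\item[(G3)] If $\lambda^d\ge2^e\lambda/\theta^2$, then $s$ is $\theta$-balanced except with negligible probability.
\end{enumerate}
The first two follow by replacing outputs of $G$ with uniform strings from the root downwards \citep{ggm}. For the third, truly random leaves are unbalanced with probability at most $2^{e+1}\exp(-\lambda/3)$ by the Chernoff bound. Balance can be checked efficiently, so (G1) applies.

\subsection{Editability on a polynomial domain}

Deleting a ball changes the parity of one bin without revealing which bin, as in \citet{bgik}. A punctured tree is easily told from an intact one, however. We therefore let a key consist of many trees, about half of which are already punctured.

\begin{lemma}\label{lem:base}
Let $\lambda$ be admissible, $a=O(\log n)$ and $1/\poly(n)\le\eta\le1$. There is an $\eta$-editable architecture on $\bits^a$ with key length $\lambda^4\lceil4/\eta^2\rceil$, size $2^a(\lambda/\eta)^{O(1)}$, and an efficient editor of weight $\lambda^3$.
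\end{lemma}

\begin{proof}
Put $e=a$, $\theta=\eta/2$ and $L=\lambda\lceil4/\eta^2\rceil$, and let $d$ be least with $\lambda^d\ge2^e\lambda/\theta^2$. A key consists of $L$ \textit{slots}. A slot contains a flag bit, an offset $z\in\bits^a$, a seed $s$, a leaf index $i$ and a co-path, and is padded with unused bits to length $\lambda^3$.

If the flag is $0$, the balls of the slot are all the leaves generated by $s$. If the flag is $1$, they are the leaves other than $i$ generated by the co-path. The \textit{position} of a ball is its bin XORed with $z$. The output on $x$ is the parity of the number of balls, over all slots, at position $x$. Enumerating the balls gives the size bound.

To edit at $x^*$, pick a uniformly random slot with flag $0$. In it, pick a uniformly random leaf $i$ with $z\oplus\bin(s,i)=x^*$. Fail if either choice is impossible. Set the flag to $1$, write $i$ and $\cop(s,i)$ into the slot, and overwrite $s$ with fresh random bits. This changes one slot and deletes exactly one ball, whose position is $x^*$. By (G3), the probability of failure is at most $2^{-L}+\negl(n)$.

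To prove hiding, first condition on the flags and on the chosen slot. The other fields of the old key are still uniform. Compare two experiments.
\begin{itemize}
\item In the real one, $(s,z)$ is uniform and $i$ is chosen by the editor.
\item In the ideal one, $(s,i)$ is uniform and $z=x^*\oplus\bin(s,i)$.
\end{itemize}
The law of $s$ is the same in both, and so is the law of $i$ given $(s,z)$. For balanced $s$, the two laws of $z$ are within statistical distance $\theta$. The experiments are therefore within distance $\theta+\negl(n)$. In the ideal experiment, $(z,i,\cop(s,i))$ is pseudorandom by (G2). So the fields of the new key other than the flags are $\approx_\theta U$.

It remains to consider the new vector of flags. Its law is invariant under permutations, and its Hamming weight is distributed as $\operatorname{Bin}(L,\frac12)+1$, up to the negligible probability of failure. Its distance from uniform is thus, up to a negligible term, the distance between $\operatorname{Bin}(L,\frac12)$ and its shift by one. By unimodality this equals the largest binomial probability, which is at most $1/\sqrt L\le\eta/2$. The total error is at most $\eta$.
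\end{proof}

\subsection{Enlarging the domain}

The next architecture reads its input in blocks and maintains a state. The state is itself a key, which is used to compute the next state from the next block. We flip the output by editing the last state. That edit changes only a few bits, so we can bring it about by a few edits to the preceding state, and so on back to the start.

\begin{lemma}\label{lem:compose}
Let $B$ be an $\eta_0$-editable architecture with key length $\ell_0$ and an editor of weight $w\ge1$. Let $k$ and $W=w^{k-1}$ be at most $\poly(n)$, and put $\ell=W\ell_0$. Suppose that the domain of $B$ contains $\bits^b\times[\ell]$. Then there is a $kW\eta_0$-editable architecture on $\bits^{kb}$ with key length $k\ell$, made of $kW\ell$ copies of $B$ together with XOR gates. Its editor has weight $w^k$, and is efficient if the editor of $B$ is.
\end{lemma}

\begin{proof}
A \textit{state} $\kappa\in\bits^\ell$ is a list of $W$ keys $\kappa^{(1)},\dots,\kappa^{(W)}$ for $B$. For $u\in\bits^b$, define $\Row(\kappa,u)\in\bits^\ell$ by
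\[\Row(\kappa,u)_i=\bigoplus_{h=1}^WB\bigl(\kappa^{(h)},(u,i)\bigr).\]
Let $\Delta\in\bits^\ell$ have support $i_1<\dots<i_r$, where $r=|\Delta|\le W$. Define $\Edit_\Delta(\kappa,u)$ by editing $\kappa^{(h)}$ at $(u,i_h)$ for $h=1,\dots,r$. This operation XORs $\Delta$ into $\Row(\kappa,u)$, preserves every other row, and changes at most $w|\Delta|$ bits of $\kappa$. For fixed $u,\Delta$ and uniform $\kappa$, it fails with negligible probability, and \eqref{eq:hybrid} gives
\begin{equation}\label{eq:multi}
\Edit_\Delta(\kappa,u)\approx_{W\eta_0}U.
\end{equation}

\textit{The architecture.} The key is $K=(R_1,\dots,R_k)$, with each $R_j\in\bits^\ell$. On input $x=(x_1,\dots,x_k)$, with each $x_j\in\bits^b$, compute
\begin{equation}\label{eq:states}
\kappa_1=R_1,\qquad\kappa_{j+1}=R_{j+1}\oplus\Row(\kappa_j,x_j)\quad(1\le j<k),
\end{equation}
and output the first bit of $\Row(\kappa_k,x_k)$.

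\textit{The editor.} From now on, let $\kappa_1,\dots,\kappa_k$ be the states on input $x^*$. Put $\Delta_{k+1}=(1,0,\dots,0)$. For $j=k,k-1,\dots,1$, let
\[\kappa_j'=\Edit_{\Delta_{j+1}}(\kappa_j,x_j^*),\qquad\Delta_j=\kappa_j\oplus\kappa_j'.\]
Return $K'=(\kappa_1',R_2,\dots,R_k)$, or fail if any call fails. By induction, $|\Delta_j|\le w^{k+1-j}$. Hence every call has $|\Delta_{j+1}|\le W$, and $K'$ differs from $K$ in at most $w^k$ bits.

\textit{Correctness.} For $j<k$ we have
\[R_{j+1}\oplus\Row(\kappa_j',x_j^*)=\kappa_{j+1}\oplus\Delta_{j+1}=\kappa_{j+1}'.\]
So under $K'$ the states on $x^*$ are $\kappa_1',\dots,\kappa_k'$, and the output is flipped. Now let $x\ne x^*$, and let $j$ be the first block in which they differ. The $j$th state on $x$ is $\kappa_j$ under $K$ and $\kappa_j'$ under $K'$. Since $x_j\ne x_j^*$, we have $\Row(\kappa_j',x_j)=\Row(\kappa_j,x_j)$. The two computations agree from that point onwards, and give the same output.

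\textit{Hiding.} For fixed $x^*$, the map $\Phi:K\mapsto(\kappa_1,\dots,\kappa_k)$ is a bijection. Its inverse is computed efficiently by solving \eqref{eq:states} for each $R_j$. Thus for uniform $K$ the states are independent and uniform. The variable
\[Z_j=(\kappa_{j+1},\kappa_{j+1}',\dots,\kappa_k,\kappa_k')\]
depends only on the later states and the coins used to edit them. It is therefore independent of $\kappa_j$, and it determines $\Delta_{j+1}$. It follows that each call fails with negligible probability. Applying \eqref{eq:multi} conditional on $Z_j$ gives
\[(\kappa_j',\kappa_{j+1}',\dots,\kappa_k')\approx_{W\eta_0}(U,\kappa_{j+1}',\dots,\kappa_k').\]
We use this for $j=1,\dots,k$ in that order, each time prepending the $j-1$ independent uniform states obtained so far. The result is $(\kappa_1',\dots,\kappa_k')\approx_{kW\eta_0}U$. Finally, $K'=\Phi^{-1}(\kappa_1',\dots,\kappa_k')$ by the correctness argument. Since $\Phi^{-1}$ is an efficient bijection, $K'\approx_{kW\eta_0}U$.
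\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\lambda$ and $k$ from \eqref{eq:params}. Define, in order,
\[w=\lambda^3,\quad W=w^{k-1},\quad\eta_0=\frac{n^{-c}}{kW},\quad\ell_0=\lambda^4\lceil4/\eta_0^2\rceil,\quad b=\lceil\log n\rceil,\quad a=b+\lceil\log(W\ell_0)\rceil.\]
Then $\eta_0\ge1/\poly(n)$ and $a=O(\log n)$. Apply Lemma~\ref{lem:base} with these values, followed by Lemma~\ref{lem:compose}. The result has polynomial size, error $n^{-c}$, weight $\lambda^{3k}=n^{o(1)}$ and input length $m=kb=\omega(\log n)$.
\end{proof}

\begin{remark*}
More generally, whenever $\lambda$ is admissible and $\lambda^k$, $2^b$ and $1/\eta$ are at most $\poly(n)$, the two lemmas handle a domain of size $N=2^{kb}$ with error $\eta$ and circuit size
\[N^{1/k}\,(\lambda^k/\eta)^{O(1)}.\]
The only non-uniform ingredient of the construction is the value $g(n)$. For constant $k$ and $\lambda\approx n^{1/k}$, the construction is uniform and has domain size at least $n^k$, while the exponent of its circuit size does not depend on $k$.
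\end{remark*}

\subsection{Private puncturing and shallow networks}

A pseudorandom function $\Psi$ with one output bit is \textit{privately puncturable with error $\eta$} if an efficient algorithm turns a master key $M$ and a point $x^*$ into a key $M_{x^*}$ with two properties. First, $M_{x^*}$ allows $\Psi_M$ to be evaluated efficiently at every $x\ne x^*$. Second, for every $x^*$,
\[(M_{x^*},\Psi_M(x^*))\approx_\eta(S,U),\]
where $S$ is efficiently samplable without knowing $x^*$. This is the selective, single-key notion. Its standard form has $\eta=0$.

\begin{corollary}\label{cor:prf}
If one-way functions exist, then for every constant $c>0$ there is a privately puncturable pseudorandom function with error $n^{-c}$ on a domain of size $n^{\omega(1)}$.
\end{corollary}

\begin{proof}
Take $F$ from Theorem~\ref{thm:main} and an ordinary pseudorandom function $\mathsf{PRF}$ \citep{ggm}. For uniform $M=(K,\rho)$, let $\Psi_M=F_K\oplus\mathsf{PRF}_\rho$. This is a pseudorandom function because $\rho$ is independent of $K$.

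To puncture, toss a fair coin $\beta$ and output $(K_\beta,\rho)$, where $K_0=K$ and $K_1=\Edit(K,x^*)$. Use $K_1=K$ if the editor fails. The punctured key is always correct away from $x^*$. Except with negligible probability,
\[\Psi_M(x^*)=F(K_\beta,x^*)\oplus\mathsf{PRF}_\rho(x^*)\oplus\beta.\]
Since $(K_\beta,\rho,\beta)\approx_{n^{-c}}U$, the second property holds with $S$ uniform.
\end{proof}

The construction also needs very little depth when the generator is shallow. See \citet{nr} for pseudorandomness in constant-depth threshold circuits.

\begin{corollary}\label{cor:depth}
Suppose that $G$ is computed by constant-depth, polynomial size threshold circuits. Then for any function $D(n)\to\infty$, Corollary~\ref{cor:main} holds with a threshold circuit, or a ReLU network, of depth at most $D(n)$.
\end{corollary}

\begin{proof}
Each layer of a tree takes constant depth, as do the equality tests, selections and parities. So the whole architecture has depth $O(kd)$. Here $d=O(\log n/\log\lambda)=O(g(n))$ and $k\le\sqrt{g(n)}$, and $g$ may grow as slowly as we wish. On Boolean inputs, a threshold gate with integer weights is a difference of two ReLU units.
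\end{proof}

\section{Negligible advantage}\label{sec:negl}

The error in Theorem~\ref{thm:main} cannot be made negligible under any assumption. The reason is that an efficient editor can be run repeatedly.

\begin{proposition}\label{prop:lower}
If an architecture with key length $\ell$ and more than $\ell$ inputs is $\eta$-editable with an efficient editor, then $\eta\ge\frac1{2(\ell+1)}-\negl(n)$.
\end{proposition}

\begin{proof}
Fix an ordered set $Y$ of $\ell+1$ inputs. For $S\subseteq Y$, start from a uniform key and edit it at the points of $S$ in order. Let $p(S)$ be the probability that no edit fails. The edits after the first form an efficient test on the output of the first. So hiding gives $p(S)\ge p(S\setminus\{\min S\})-\eta-\negl(n)$ for nonempty $S$, and hence $p(S)\ge1-(\ell+1)\eta-\negl(n)$.

If no edit fails, the final function differs from the initial one exactly on $S$. For each initial key this is possible for at most $2^\ell$ of the $2^{\ell+1}$ sets $S$. Thus $p(S)\le\frac12$ for some $S$.
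\end{proof}

This argument does not apply to an editor that the distinguisher is unable to run, and such editors can do better. Below, a one-way permutation is a sequence of permutations $\pi_j$ of $\bits^j$. Trapdoor permutations are likewise taken to have domain $\bits^j$.

\begin{theorem}\label{thm:negl}
If one-way permutations exist, then there is a $0$-editable architecture on $\bits^m$, for some $m=\omega(\log n)$, with an editor of weight $n^{o(1)}$.

If trapdoor permutations exist, the same holds for an architecture that depends on randomly generated public keys, which are given to the distinguisher. In this case the editor is efficient given the trapdoors.
\end{theorem}

By Lemma~\ref{lem:attack}, either assumption holds every efficient defender to win probability $\frac12+\negl(n)$. Running the proof of Corollary~\ref{cor:prf} with the trapdoors in the master key, and the public keys in both keys, also gives the following.

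\begin{corollary}
If trapdoor permutations exist, then there is a privately puncturable pseudorandom function with negligible error on a domain of size $n^{\omega(1)}$.
\end{corollary}

We use the injective generator
\[G_1:\bits^\lambda\to\bits^{\lambda+1},\qquad G_1(u\,\|\,v)=\langle u,v\rangle\,\|\,\pi_{\lambda/2}(u)\,\|\,v.\]
Its security follows from the theorem of \citet{gl}: a size $s$ circuit that distinguishes $\langle u,v\rangle$ from a random bit with advantage $\gamma$, given $\pi_j(u)$ and $v$ for uniform $u,v$, yields a circuit of size $\poly(s,j,1/\gamma)$ that inverts $\pi_j$ with probability $\poly(\gamma/j)$. We obtain $G$ by applying $G_1$ a total of $\lambda^2-\lambda$ times, each time to the last $\lambda$ bits of the current string. Admissibility for $G_1$ is defined as before, and implies admissibility for $G$.

\begin{lemma}\label{lem:base0}
Let $\lambda$ be admissible for $G_1$, and let $a=O(\log n)$. There is a $0$-editable architecture on $\bits^a$ with key length $\lambda^{13}$.
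\end{lemma}

The editor of Lemma~\ref{lem:base} leaves two traces. There is one ball fewer at $x^*$, and there is one more punctured tree. We remove the first trace with a locally decodable code, following \citet{bgik}.

To remove the second, we would like to turn some other punctured tree back into a seed. This is impossible, because a random co-path almost never comes from a seed. However, expanding a seed into a co-path is a sequence of one-bit stretches, and any one of them can be undone on half of all strings. So we let the key contain trees at \textit{every intermediate stage} of expansion. An edit moves one item from the first stage to the last, and moves one item from each later stage back by a single step. The number of items at every stage is unchanged. The full proof is in Appendix~\ref{app:negl}.

\begin{proof}[Proof of Theorem~\ref{thm:negl}]
Choose $\lambda$ and $k$ as in \eqref{eq:params}, for the generator $G_1$. Put $w=\ell_0=\lambda^{13}$, $b=\lceil\log n\rceil$ and $a=b+13k\log\lambda=O(\log n)$. The editor of Lemma~\ref{lem:base0} has weight at most its key length $w$. Lemma~\ref{lem:compose} with $\eta_0=0$ now gives the first statement, with weight $\lambda^{13k}=n^{o(1)}$. The trapdoor case is proved in Appendix~\ref{app:trapdoor}.
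\end{proof}

\section{Single-point backdoors}\label{sec:exact}

The attacks so far change a negligible fraction of $\bits^n$. A stronger assumption lets us change just the trigger.

\begin{theorem}\label{thm:exact}
Suppose that there are a one-way permutation and a constant $\alpha>\frac12$ such that, for all large $j$, no circuit of size $2^{j^\alpha}$ inverts $\pi_j$ with probability more than $2^{-j^\alpha}$. Then there is a $0$-editable architecture on $\bits^n$. Hence for uniform $\mathcal D$ and $\varepsilon=2^{-n}$, no polynomial size defender for polynomial size circuits wins with probability more than $\frac12+\negl(n)$.
\end{theorem}

The idea is to hash $\bits^n$ down to the domain of an editable architecture through a chain of two-to-one maps. Editing at the hash of $x^*$ flips the whole fiber of $x^*$. Every other point of the fiber merges with the path of $x^*$ at exactly one step of the chain, and just before merging it passes through the unique sibling of that path. So we can undo the unwanted flips by listing one sibling per step as an exception. We store the exceptions as pseudorandom tags, which look like the random tags of an unedited key. The full proof is in Appendix~\ref{app:exact}.

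\section{Discussion}\label{sec:discussion}

\subsection{Limits of the construction}

Three questions remain open. First, Corollary~\ref{cor:prf} has inverse polynomial error, and we do not know whether one-way functions give private puncturing on a superpolynomial domain with negligible error. Proposition~\ref{prop:lower} shows that efficient editors in the sense of Definition~\ref{def:edit} cannot achieve this.

Second, the weight in Lemma~\ref{lem:compose} grows exponentially with the number of levels. This limits our efficient editors to quasipolynomial domains, however secure the generator is. We do not know whether this loss is necessary.

Third, each level takes a parity over all of its balls. With gates of bounded fan-in, the total depth is therefore $\omega(\log n)$. So although Corollary~\ref{cor:depth} allows threshold circuits of any unbounded depth, our results do not determine whether logarithmic-depth circuits are efficiently uniform-defendable.

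\subsection{Implications for AI alignment}

\citet[Section 7.3]{chlx} suggest that obfuscation might be overcome by telling the defender how the model was made. Corollary~\ref{cor:main} rules out one natural version of this proposal. Suppose that a fixed public procedure turns random coins into a model, that the attacker can tamper with the coins, and that the defender receives the coins that were actually used and can replay the procedure. For the procedure $K\mapsto F_K$, our defender already has all of this information, and it still loses. A trusted copy of the coins from before the tampering would, of course, expose the trigger.

The result also limits what those authors call mechanistic defenses, which examine how a particular output was computed. In our architecture, the entire computation on the trigger looks like the computation of an unedited model on a random input. A mechanistic defense must therefore use some property of the model beyond its being built in the open and run on a simple distribution. Our architecture is artificial, and we make no claim that training would produce it.

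\section{Conclusion}

One-way functions make circuits hard to learn on uniform inputs, even with membership queries \citep{ggm}. We have shown that the same assumption makes them hard to defend on uniform inputs, against an efficient attacker who starts from public random parameters and holds no secret. The proof passes sparse, distribution-preserving edits through a cascade of keys, and extends private puncturing from one-way functions, with inverse polynomial error, beyond polynomial domains.

\appendix

\section{Proof of Lemma~\ref{lem:base0} and the trapdoor case of Theorem~\ref{thm:negl}}\label{app:negl}

\subsection{Encoding a point by a random curve}

Let $q=\lambda^3$, and let $\mathbb F$ be the field with $2q$ elements, which has characteristic two. Let $H\subset\mathbb F$ have size $\lambda$, and put $r=\lceil(a+1)/\log\lambda\rceil\le\lambda$. Identify $\mathcal X=\bits^a$ with a proper subset of $H^r$, and fix a point $\bot\in H^r\setminus\mathcal X$. Identify $\mathbb F^r$ additively with $\bits^e$. Then $e\le4r\log\lambda=O(\log n)$.

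Fix distinct nonzero $t_1,\dots,t_q\in\mathbb F$. For $x\in H^r$ and $\xi=(\xi_1,\dots,\xi_\lambda)\in(\mathbb F^r)^\lambda$, let
\[y_j(x,\xi)=x+\sum_{h=1}^\lambda\xi_ht_j^h\qquad(1\le j\le q).\]
For uniform $\xi$, any $\lambda$ of these points are independent and uniform.

For $x'\in\mathcal X$, let $Q_{x'}$ be the polynomial of degree less than $\lambda$ in each variable that is $1$ at $x'$ and $0$ elsewhere on $H^r$. Its restriction to a curve of degree at most $\lambda$ has degree at most $\lambda r(\lambda-1)<q$. By Lagrange interpolation, there are constants $\beta_j\in\mathbb F$ with $Q_{x'}(x)=\sum_j\beta_jQ_{x'}(y_j(x,\xi))$. Choose an $\mathbb F_2$-linear map $\phi:\mathbb F\to\mathbb F_2$ with $\phi(1)=1$, and put $\chi_j(y,x')=\phi(\beta_jQ_{x'}(y))$. Then for all $x\in H^r$, $x'\in\mathcal X$ and $\xi$,
\begin{equation}\label{eq:ldc}
\bigoplus_{j=1}^q\chi_j\bigl(y_j(x,\xi),x'\bigr)=\mathbf 1[x=x'].
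\end{equation}

We use the trees of Section~\ref{sec:trees} with bins in $\mathbb F^r$. Put $\theta=1/(4q)$, and let $d$ be least with $\lambda^d\ge2^e\lambda/\theta^2$. For $x\in H^r$, let $\mathcal E(x)$ be the experiment that draws $\xi$, seeds $s=(s_1,\dots,s_q)$ and leaf indices $i=(i_1,\dots,i_q)$ uniformly, and sets
\[z_j=y_j(x,\xi)+\bin(s_j,i_j)\qquad(1\le j\le q).\]

\begin{lemma}\label{lem:offset}
Fix seeds $s_1,\dots,s_q$ that are all $\theta$-balanced. In $\mathcal E(x)$, every value of $z=(z_1,\dots,z_q)$ has conditional probability $(1\pm2^{-\lambda})2^{-eq}$.
\end{lemma}

\begin{proof}
Write the fraction of leaves of $s_j$ in bin $y$ as $2^{-e}(1+\psi_j(y))$. Then $\psi_j$ has mean zero and $|\psi_j|\le\theta$. The probability of $z$ is
\[2^{-eq}\,\mathbb E_\xi\prod_{j=1}^q\Bigl(1+\psi_j\bigl(z_j+y_j(x,\xi)\bigr)\Bigr).\]
Expand the product. Terms containing between $1$ and $\lambda$ of the factors $\psi_j$ have expectation zero, by $\lambda$-wise independence. The terms containing more have total absolute value at most $\sum_{h>\lambda}\binom qh(4q)^{-h}\le\sum_{h>\lambda}4^{-h}\le2^{-\lambda}$.
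\end{proof}

Together with (G3), this shows that in every experiment $\mathcal E(x)$, the pair $(s,z)$ is within negligible statistical distance of uniform.

\subsection{Stages of expansion}

We define sets of bit strings $\Omega_0,\dots,\Omega_P$, each consisting of all strings of some length, and efficient maps $E_p:\Omega_{p-1}\to\Omega_p$. We call an element of $\Omega_p$ an \textit{item at stage $p$}.

An item at stage $0$ is a triple $(\xi,i,s)$. The maps $E_1,\dots,E_{P-1}$ expand each seed $s_j$ into $(\cop(s_j,i_j),\leaf(s_j,i_j))$, one application of $G_1$ at a time. Thus $P-1=qd(\lambda^2-\lambda)$. Each of these maps preserves $\xi$ and $i$, replaces one block of $\lambda$ other bits by its image under $G_1$, and rearranges coordinates. The block and the rearrangement depend only on $p$ and $i$. The last map is
\[E_P\bigl(\xi,i,(\cop_j,\leaf_j)_j\bigr)=\bigl(z,i,(\cop_j)_j\bigr),\qquad z_j=y_j(\bot,\xi)+(\text{first $e$ bits of }\leaf_j).\]

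Let $U_p$ be the uniform distribution on $\Omega_p$, and let $\mu_p$ be the image of $U_{p-1}$ under $E_p$. For $p<P$, the map $E_p$ is injective and adds one bit, and $\mu_p$ is pseudorandom because $G_1$ is a pseudorandom generator. Also $\mu_P=U_P$. So for every $p\ge1$,
\begin{equation}\label{eq:dense}
\mu_p\le2U_p\ \text{ pointwise},\qquad\mu_p\approx_0U_p.
\end{equation}

Each item $v$ computes a function $\val(v):\mathcal X\to\bits$. For $v=(z,i,(\cop_j)_j)$ at stage $P$, define
\[\val(v)(x)=\bigoplus_{j=1}^q\ \bigoplus_{i'\ne i_j}\chi_j\bigl(z_j+\bin_j(i'),x\bigr),\]
where $\bin_j(i')$ is the bin of leaf $i'$ as computed from $i_j$ and $\cop_j$. For $v$ at stage $p-1$, define $\val(v)=\val(E_p(v))$.

\begin{lemma}\label{lem:prog}
There is a randomized map $\Prog:\Omega_0\times\mathcal X\to\Omega_P$, which may fail, with the following properties for every $x^*$. Unless it fails, $\val(\Prog(v,x^*))$ differs from $\val(v)$ exactly at $x^*$. For uniform $v$, it fails with negligible probability and its output is pseudorandom.
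\end{lemma}

\begin{proof}
Given $v=(\xi,i,s)$, fail if some $s_j$ is not $\theta$-balanced. Otherwise put $z_j=y_j(\bot,\xi)+\bin(s_j,i_j)$. Sample $(\xi^*,i^*)$ from the conditional law of $(\xi,i)$ given $(s,z)$ in the experiment $\mathcal E(x^*)$. This law is well defined by Lemma~\ref{lem:offset}. Output $(z,i^*,(\cop(s_j,i_j^*))_j)$.

Let $S(x)$ be the XOR of $\chi_j(z_j+\bin(s_j,i'),x)$ over all $j$ and all leaves $i'$. The terms of $S(x)$ omitted from $\val(v)(x)$ are $\chi_j(y_j(\bot,\xi),x)$, whose XOR is $0$ by \eqref{eq:ldc}. The terms omitted from the value of the output are $\chi_j(y_j(x^*,\xi^*),x)$, whose XOR is $\mathbf 1[x=x^*]$. This proves the first property.

For uniform $v$, failure has negligible probability by (G3). The pair $(s,z)$ is distributed as in $\mathcal E(\bot)$, and so is negligibly close to its distribution in $\mathcal E(x^*)$. The output is therefore negligibly close to $(z,i,(\cop(s_j,i_j))_j)$ as generated in $\mathcal E(x^*)$. In that experiment, (G2) lets us replace each pair $(\cop(s_j,i_j),\leaf(s_j,i_j))$ by an independent uniform string. After this replacement the output is uniform.
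\end{proof}

\subsection{The architecture and its editor}

\begin{proof}[Proof of Lemma~\ref{lem:base0}]
A key contains a list of $\lambda$ items at each stage $p=0,\dots,P$. It computes the XOR of the functions of all its items, which takes polynomial size. Since $d$ and $e$ are $o(\lambda)$, there are at most $\lambda^6$ stages and every item has at most $\lambda^6$ bits. We pad the key with unused bits to length $\lambda^{13}$.

To edit at $x^*$, proceed as follows.
\begin{enumerate}
\item Let $v_0$ be the first item at stage $0$, and put $J_0=1$.
\item For each $p\ge1$, scan the items at stage $p$ in order, accepting an item $v$ with probability $\mu_p(v)/(2U_p(v))$. This is at most $1$ by \eqref{eq:dense}. Stop at the first accepted item $v_p$, and let $J_p$ be its place in the list. Fail if no item is accepted.
\item For each $p\ge1$, let $v_{p-1}'$ be a uniformly random preimage of $v_p$ under $E_p$. Let $v_P'=\Prog(v_0,x^*)$.
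\item For each $p\ge0$, overwrite $v_p$ with $v_p'$.
\end{enumerate}
We have $\val(v_{p-1}')=\val(v_p)$ for $p\ge1$, while $\val(v_P')$ differs from $\val(v_0)$ exactly at $x^*$. So the function of the key changes exactly at $x^*$. A uniform item is accepted with probability exactly $\frac12$. Hence for a uniform key, the editor fails with probability at most $P2^{-\lambda}+\negl(n)$, which is negligible.

For hiding, condition on the success of all the scans and on $J_1,\dots,J_P$. The old items remain independent. At stage $p\ge1$, those before $J_p$ have law $2U_p-\mu_p$, the item $v_p$ has law $\mu_p$, and those after $J_p$ are uniform. The old items at stage $0$ are uniform. Each item of the new key is obtained from a different old item with independent coins, so the new items are independent as well. Each is pseudorandom, for one of the following reasons.
\begin{itemize}
\item An item that was neither scanned nor overwritten is uniform.
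\item A rejected item has law $2U_p-\mu_p$. Any test distinguishes this from $U_p$ with the same absolute advantage as it distinguishes $\mu_p$ from $U_p$, which is negligible by \eqref{eq:dense}.
\item The item $v_{p-1}'$ is a uniform preimage of a sample from $\mu_p$, and so is exactly uniform.
\item The item $v_P'$ is pseudorandom by Lemma~\ref{lem:prog}.
\end{itemize}
By \eqref{eq:hybrid}, the new key is pseudorandom.
\end{proof}

\subsection{Trapdoor permutations}\label{app:trapdoor}

We now prove the second part of Theorem~\ref{thm:negl}. Generate an independent public key and trapdoor for each of the $k$ levels in Lemma~\ref{lem:compose}, and use the $j$th permutation to define $G_1$ at level $j$. Admissibility and pseudorandomness are now understood with the public key given to the distinguisher. The choice \eqref{eq:params} works as before, and correctness is unaffected.

\textit{Efficiency.} For $p<P$, an item is accepted exactly when it lies in the image of $E_p$. The trapdoor lets us test this and find the preimage. For $p=P$, an item is accepted with probability $\frac12$, and a uniform preimage is found by choosing $\xi$ and the unused leaf bits uniformly.

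To perform the conditional sampling in $\Prog$, propose a uniform $\xi^*$ and keep it with probability
\[\frac12\prod_{j=1}^q\Bigl(1+\psi_j\bigl(z_j+y_j(x^*,\xi^*)\bigr)\Bigr).\]
This can be computed by enumerating the leaves, and it lies in $[\frac38,1]$ because $|\psi_j|\le1/(4q)$. Then choose each $i_j^*$ uniformly among the leaves of $s_j$ in bin $z_j+y_j(x^*,\xi^*)$. Failing after $\lambda$ unsuccessful proposals adds negligible error.

\textit{Hiding.} A hybrid step that uses the security of a public key cannot take advice computed from its trapdoor. We check that no such advice is needed.

Within one level, the places $J_p$ are independent of the public key. Given these places and the public key, the items of all $W$ keys in the edited state are independent. Each is statistically close, jointly with the public key, to an item that can be sampled efficiently from the public key alone. For $v_P'$, we use $\mathcal E(x^*)$. For a rejected item at stage $p<P$, we apply $E_p$ to a uniform item and flip the newly produced hard-core bit, which gives a uniform element outside the image. All other items are uniform. So each hybrid step in the proof of \eqref{eq:multi} can sample the remaining items itself.

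Between levels, the states are uniform and independent of all the public keys and trapdoors, because $\Phi$ is a bijection for every choice of them. The variable $Z_j$ uses only the permutations of later levels. It is therefore independent of the $j$th public key as well as of $\kappa_j$. We can fix it as advice, together with the other public keys, and the proof of Lemma~\ref{lem:compose} goes through. \qed

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\textit{A domain of quasipolynomial size.} Let $\lambda$ be the least power of two that is at least $\log^2n$. Since $(\lambda/2)^\alpha=\omega(\log n)$, the Goldreich--Levin theorem shows that $\lambda$ is admissible for $G_1$. Put $k=\lfloor\log n/\log\lambda\rfloor$ and $b=\lceil\log n\rceil$, so that $\lambda^{13k}\le n^{13}$. As in the proof of Theorem~\ref{thm:negl}, Lemmas~\ref{lem:base0} and~\ref{lem:compose} give a $0$-editable architecture $F_0$ on $\bits^m$, where
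\[m=kb=\Theta\bigl(\log^2n/\log\log n\bigr).\]
Because $\alpha>\frac12$, we have $m^\alpha=\omega(\log n)$. So for every $j$ with $m\le j\le n$, circuits of size $\poly(n)$ invert $\pi_j$ with probability negligible in $n$.

\textit{The architecture.} Put $t=3n$. A key consists of a key $K$ for $F_0$ and, for each $j=m+1,\dots,n$, vectors $v_j,r_{j,0},\dots,r_{j,t-1}\in\bits^j$ and a \textit{tag} $T_j\in\bits^t$.

For nonzero $v\in\bits^j$, let $\Lambda_v:\bits^j\to\bits^{j-1}$ be the following linear map, whose kernel is $\{0,v\}$. If $p$ is the first nonzero coordinate of $v$, send $y$ to $y\oplus y_pv$ and delete coordinate $p$. Let $\Lambda_0$ be the zero map. Writing $\pi_j^i$ for the $i$-fold iterate of $\pi_j$, define
\[h_j(u)=\Lambda_{v_j}\bigl(\pi_j^t(u)\bigr),\qquad\tau_j(u)=\bigl(\langle r_{j,i},\pi_j^i(u)\rangle\bigr)_{i=0}^{t-1}.\]
On input $x$, compute $x^{(n)}=x$ and $x^{(j-1)}=h_j(x^{(j)})$ for $j=n,\dots,m+1$. The output is
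\[F_0\bigl(K,x^{(m)}\bigr)\oplus\bigoplus_{j=m+1}^n\mathbf 1\bigl[\tau_j(x^{(j)})=T_j\bigr].\]

\textit{The editor.} Fail unless, for every $j$, the vector $v_j$ is nonzero, $\tau_j$ is injective, and $T_j$ lies outside the image of $\tau_j$. Distinct inputs have distinct iterates under $\pi_j$, so they collide under $\tau_j$ with probability $2^{-t}$. The probability of failing here is thus at most $n(2^{-m}+2^{2n-t}+2^{n-t})$, which is negligible.

Otherwise, every $h_j$ is exactly two-to-one. Let $u_j\ne x^{*(j)}$ be the other preimage of $x^{*(j-1)}$. Replace $T_j$ by $T_j'=\tau_j(u_j)$ for every $j$, and replace $K$ by $K'=\Edit(K,x^{*(m)})$, failing if this edit fails.

\textit{Correctness.} The values $x^{(j)}$ are the same under both keys. Under the old key, no tag is ever matched. Under the new key, the $j$th tag is matched exactly when $x^{(j)}=u_j$. This means that the paths of $x$ and $x^*$ differ at level $j$ and agree at level $j-1$. Once two paths agree they continue to agree, so there are three cases.
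\begin{itemize}
\item If $x^{(m)}\ne x^{*(m)}$, then the $F_0$ term is unchanged and no tag is matched.
\item If $x^{(m)}=x^{*(m)}$ and $x\ne x^*$, then the $F_0$ term is flipped and exactly one tag is matched.
\item If $x=x^*$, then the $F_0$ term is flipped and no tag is matched.
\end{itemize}
Hence the output changes exactly at $x^*$.

\textit{Hiding.} At negligible statistical cost, we omit the failure checks and define
\[u_j=\pi_j^{-t}\bigl(\pi_j^t(x^{*(j)})\oplus v_j\bigr)\]
for every value of $v_j$. The vectors $v_j$ and $r_{j,i}$ determine $x^{*(m)}$ and all the new tags, and they are independent of $K$. Conditioning on them, we may replace $K'$ by an independent uniform key.

Next we replace $T_j'$ by an independent uniform string, for $j=m+1,\dots,n$ in that order. At step $j$, the key for $F_0$ and all the data at levels below $j$ are already uniform and independent of everything else. Fix the data at levels above $j$ as advice. This fixes $y=\pi_j^t(x^{*(j)})$. Since $v_j$ is uniform, $u_j$ is uniform and independent of the vectors $r_{j,i}$. The data at level $j$ are
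\[\bigl(v_j,(r_{j,i})_i,T_j'\bigr)=\bigl(y\oplus\pi_j^t(u_j),\ (r_{j,i})_i,\ \tau_j(u_j)\bigr).\]
Replace the bits of $\tau_j(u_j)$ by uniform bits in the order $i=0,\dots,t-1$. When bit $i$ is replaced, the earlier bits are already uniform. The later bits and $\pi_j^t(u_j)$ can be computed from $\pi_j^{i+1}(u_j)$. Bit $i$ is the Goldreich--Levin bit of the preimage of $\pi_j^{i+1}(u_j)$, with the independent vector $r_{j,i}$. So each replacement has negligible distinguishing advantage. After at most $nt$ replacements the whole key is uniform, which proves that the architecture is $0$-editable.

Finally, let the attacker choose a uniform key and edit it at $x^*$. Except with negligible probability, the result is $2^{-n}$-valid for the uniform distribution. By hiding, the defender's two views are indistinguishable, so it wins with probability at most $\frac12+\negl(n)$. \qed

\end{document}
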